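# Information criteria under covariate shift with an unknown Hölder density ratio: the trade-off between bias and variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information criterion of Shimodaira (2000) estimates the expected loss of a weighted likelihood fit with bias $O(n^{-3/2})$, provided that the ratio of the covariate densities is known. We remove this proviso and determine the cost. The data are $n$ labelled observations and $n$ unlabelled covariates from the population. The model is regular but may be misspecified, and the fitting weights may be estimated from the same data by kernel or moment methods. The covariate lies in a $d$-dimensional cube, where its sampling density is between known positive bounds. The conditional mean loss and the density ratio are Hölder of known orders $\alpha,\beta>0$. Put $s=(\alpha+\beta)/d$. For $V$ between a constant and $\exp\{O(\log^2n)\}$, we estimate the expected loss with variance at most $V/n$ and bias at most $n^{-s}\exp(-\kappa\sqrt{\log V})$ times a power of $\log V$, where $\kappa$ is explicit. Under a non-degeneracy condition, no statistic has smaller worst-case bias, apart from that power. Thus $n^{-s}$ is the best order of bias at variance $O(n^{-1})$. Every higher order $n^{-\gamma}$ is also attainable, and the least variance which permits it is $\exp\{(1+o(1))(\gamma-s)^2\kappa^{-2}\log^2n\}$.

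*Keywords:* Akaike information criterion; Bias reduction; Chebyshev approximation; Covariate shift; Minimax lower bound; Misspecification; U-statistics.

## 1 Introduction

Suppose that a response $y$ is to be predicted from a covariate $x$ by a model $p(y|x,\theta)$, which need not contain the true conditional density $q(y|x)$. The covariate has density $q_0$ in the observations and $q_1$ in the population. Write $E_i$ for expectation under $q_i(x)q(y|x)$, and put
$$\ell_\theta(x,y)=-\log p(y|x,\theta),\qquad \mathrm{loss}_1(\theta)=E_1\ell_\theta,\qquad r=q_1/q_0 .$$
The maximum weighted log-likelihood estimate (MWLE) $\hat\theta_n$ minimizes $\sum_t w(x_t)\ell_\theta(x_t,y_t)$. To compare weights and models, one needs an estimate of its expected loss $R_n=E\,\mathrm{loss}_1(\hat\theta_n)$.

Theorem 1 of Shimodaira (1998; published in 2000) supplies such an estimate. The criterion
$$\mathrm{IC}_w=2\sum_{t=1}^n r(x_t)\ell_{\hat\theta_n}(x_t,y_t)+2\,\mathrm{tr}(J_wH_w^{-1}) \tag{1.1}$$
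satisfies $E(\mathrm{IC}_w/2n)=R_n+O(n^{-3/2})$. Here $J_w=E_0(rw\nabla\ell\,\nabla\ell')$ and $H_w=E_0(w\nabla^2\ell)$ are evaluated at the limit of $\hat\theta_n$. The ratio $r$ is taken as known, and Section 9 of that paper raises the question of estimating it. The question is delicate, because an error of order $n^{-1}$ in $r$ can already move the first term of (1.1) by as much as the whole penalty.

We answer it for regular models, covariates in $[0,1]^d$ with $q_0$ bounded above and below, and Hölder smoothness $\alpha$ of $E(\ell_\theta|x)$ and $\beta$ of $r$. Neither $q_0$ nor $q_1$ has to be known or continuous. Under a non-degeneracy condition, the least worst-case bias among estimates of $R_n$ with variance at most $V/n$ is
$$n^{-(\alpha+\beta)/d}\exp\big(-\kappa\sqrt{\log V}\big) \tag{1.2}$$
up to a power of $\log V$. This holds for $V$ from a constant up to $\exp\{O(\log^2n)\}$, with $\kappa$ given in (2.2). In particular, the remainder $O(n^{-3/2})$ can be had without knowing $r$, and at variance $O(n^{-1})$, if $\alpha+\beta\ge 3d/2$. The remainder is smaller when the smoothness is greater. At any positive smoothness, every polynomial order of bias can be reached, and (1.2) gives the variance required.

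Several descendants of (1.1) are available. Importance-weighted cross-validation (Sugiyama et al., 2007) is unbiased for $R_{n-1}$ when $r$ is known. Iba & Yano (2023) treat weighted quasi-Bayesian prediction with given weights. Baba et al. (2017) and Baba & Ninomiya (2021) adjust the penalty for parametrically estimated propensity scores. Zhang et al. (2026) allow an estimated ratio in a criterion for averaging least squares fits.

The closest mathematical work concerns the population mean of a *fixed* function. Projection followed by U-statistic correction, with a product of two approximation errors as the bias, is the method of Robins et al. (2008). Liu et al. (2017) dispense with smoothness of the covariate density, and Newey & Robins (2018) obtain small remainders by double cross-fitting. These last two papers use spaces of dimension $o(n)$ and aim at root-$n$ inference. Our estimate is of the same family, but it uses dimensions of order $n$ and beyond.

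The random-sign perturbations in our lower bound follow Robins et al. (2009). The pairing of polynomial approximation with moment matching comes from Lepski et al. (1999) and Cai & Low (2011). Bounding bias under a variance constraint through changes of expectation is developed by Derumigny & Schmidt-Hieber (2023). Aronow & Lopatto (2026) study the effect of a rough design density on the minimax risk for a residual variance. We claim no priority for these devices. The contribution is the two-sided law (1.2), with its constant $\kappa$, for the expected loss of a fitted model.

Section 2 gives the assumptions and an example. Section 3 estimates the loss at a fixed parameter, and Section 4 expands the expected loss. The criteria are given in Section 5 and the lower bound in Section 6. Section 7 discusses limitations. Proofs are collected in the appendix.

## 2 Assumptions and an example in regression

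We observe independent copies $\zeta_t=(x_t,y_t,\tilde x_t)$, $t=1,\dots,n$, where $(x_t,y_t)$ has density $q_0(x)q(y|x)$ and $\tilde x_t$ is an independent draw from $q_1$. If $q_1$ is specified in advance, the $\tilde x_t$ can be simulated. The covariates lie in $\mathcal X=[0,1]^d$. The set $\Theta\subset\mathbb R^m$ is a compact box, and $\ell_\theta$ is infinitely differentiable in $\theta$ on a neighbourhood of $\Theta$.

Since $r$ is unknown, we let the weight depend on the data. From the first $k$ observations, form
$$\hat w_k(x)=\omega(x,\hat\phi_k(x)),\qquad \hat\phi_k(x)=\frac1k\sum_{t=1}^k\big(\phi_n(x,x_t),\phi_n(x,\tilde x_t)\big). \tag{2.1}$$
Here $\omega\ge0$ is bounded and measurable, with bounded derivatives of every order in its second argument. The measurable function $\phi_n$ takes values in a space of fixed finite dimension. For some $B$ and $\delta\in(0,1]$, it satisfies
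$$|\phi_n|\le Bn^{1-\delta},\qquad \sup_x\int|\phi_n(x,v)|\,dv\le B,\qquad \sup_v\int|\phi_n(x,v)|\,dx\le B .$$
This includes every fixed bounded weight. It also includes $(\hat q_1/\hat q_0)^\lambda$, smoothly clipped, where the densities are estimated from finitely many moments or by a bounded integrable kernel with bandwidth at least $n^{-(1-\delta)/d}$.

Put $w(x)=\omega(x,E\hat\phi_k(x))$, which does not depend on $k$, and
$$M_k(\theta)=\frac1k\sum_{t=1}^k\hat w_k(x_t)\ell_\theta(x_t,y_t),\qquad M(\theta)=E_0(w\ell_\theta).$$
Let $\hat\theta_k$ be a measurable minimizer of $M_k$ over $\Theta$, and let $R_k=E\,\mathrm{loss}_1(\hat\theta_k)$.

For $\alpha>0$, the Hölder norm $\|\cdot\|_{C^\alpha}$ bounds the derivatives of order less than $\alpha$, and the Hölder constants of exponent $\alpha+1-\lceil\alpha\rceil$ of the highest of them. Fix $\alpha,\beta>0$ and $0<q_-<1<q_+$. Let $\mathcal P$ be the class of triples $P=(q_0,q_1,q)$ which satisfy the following conditions with given constants.

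**(A1)** $q_-\le q_0\le q_+$ and $\|r\|_{C^\beta}\le B$.

**(A2)** For every derivative $\partial^\nu$ in $\theta$, including order zero, and every integer $p\ge1$,
$$\sup_xE\big(\sup_\theta|\partial^\nu\ell_\theta|^p\,\big|\,x\big)\le B_{\nu,p},\qquad \sup_\theta\|E(\partial^\nu\ell_\theta|x=\cdot)\|_{C^\alpha}\le B_\nu .$$

**(A3)** For some $\theta^*$ at distance at least $c_0>0$ from the boundary of $\Theta$, we have $M(\theta)-M(\theta^*)\ge c_0|\theta-\theta^*|^2$ on $\Theta$.

The constants in our results are
$$s=\frac{\alpha+\beta}d,\qquad \rho=\frac{\sqrt{q_+}-\sqrt{q_-}}{\sqrt{q_+}+\sqrt{q_-}},\qquad \tau=\log\frac1\rho,\qquad \kappa=2\sqrt{s\tau}. \tag{2.2}$$
All statements below are for sufficiently large $n$, and upper bounds are uniform over $\mathcal P$. The letters $c,C$ denote positive constants, which may change from line to line. They do not depend on $n$, $P$, or the tuning quantities $V$ and $\Lambda$.

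As an example, take normal polynomial regression with unknown coefficients and with $\sigma$ in a compact subinterval of $(0,\infty)$. Then (A2) holds if each conditional moment of $y$ is bounded and the first two are $\alpha$-Hölder in $x$. Condition (A3) holds if $w$ is bounded away from zero and the population weighted least squares solution lies in $\Theta$, away from its boundary. The true regression need not be polynomial, and the errors need not be normal.

## 3 Estimation of the loss without the density ratio

Call $f(x,y)$ *admissible* if $E(f^2|x)\le1$ and $\mu(x)=E(f|x)$ has $\|\mu\|_{C^\alpha}\le1$. By (A2), each $\partial^\nu\ell_\theta$ is a bounded multiple of an admissible function. We estimate $E_1f=\int q_0r\mu$ by writing it as a sum of increments over dyadic resolutions. Each increment is replaced by a polynomial in observable moments, and this polynomial is estimated without bias.

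Let $\mathcal A_j$ be the partition of $\mathcal X$ into $K_j=2^{jd}$ equal cubes. Consider polynomials in $x$ of degree less than $\max(\alpha,\beta)$, and let $d_0$ be the dimension of their space. For $A\in\mathcal A_j$, let the vector $e_A(x)$ be a basis of the functions which are such a polynomial on each of the $2^d$ children of $A$ and vanish outside $A$. We obtain all the $e_A$ by rescaling one basis. We take $e_A$ orthonormal for $K_j\,dx$, with its first $d_0$ elements spanning the polynomials on $A$. Put
$$X_A(\zeta)=K_j\big(e_A(x)e_A(x)',\ e_A(\tilde x),\ e_A(x)f(x,y)\big),\qquad \bar X_A=EX_A=(G,u,v).$$

Let $S$ consist of the first $d_0$ columns of the identity matrix, and put $G_0=S'GS$. Both $G$ and $G_0$ have their eigenvalues in $[q_-,q_+]$. Define
$$Y(G)=\frac{(q_++q_-)I-2G}{q_+-q_-},\qquad W(z,G)=\frac{1-\rho^2}{\sqrt{q_+q_-}}\{(1+z^2)I-2zY(G)\}^{-1}.$$
Direct calculation gives $W(\rho,G)=G^{-1}$. For $j\ge1$, set
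$$N=\det(G_0)I-GS\,\mathrm{adj}(G_0)S',\qquad W(z,G)\{\det W(z,G_0)\}^2=\sum_{i\ge0}z^i\,\Gamma_i(G),$$
where adj denotes the adjugate. For $j=0$, set $N=I$ and omit the determinant in the definition of $\Gamma_i$. Finally, for $0\le k\le\infty$, let
$$\Psi_{j,k}(G,u,v)=(Nu)'\Big\{\sum_{i=0}^k\rho^i\Gamma_i(G)\Big\}(Nv).$$
The two factors $N$ cancel the locally polynomial parts of $r$ and $\mu$ exactly, wherever the series is cut off.

**Lemma 1** *Assume (A1), and let $f$ be admissible. For finite $k$, $\Psi_{j,k}$ is a polynomial of degree at most $k+2d_0+2$. For $J\ge0$, $A\in\mathcal A_j$ and $i\ge1$,*
$$\Big|E_1f-\sum_{j=0}^JK_j^{-1}\sum_{A\in\mathcal A_j}\Psi_{j,\infty}(\bar X_A)\Big|\le CK_{J+1}^{-s}, \tag{3.1}$$
$$|\Psi_{j,k}(\bar X_A)-\Psi_{j,\infty}(\bar X_A)|\le CK_j^{-s}(k+1)^C\rho^k, \tag{3.2}$$
$$|\nabla\Psi_{j,k}(\bar X_A)|\le C2^{-j\min(\alpha,\beta)},\qquad |\nabla^i\Psi_{j,k}(\bar X_A)|\le i!\,C^i, \tag{3.3}$$
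*where $C$ does not depend on $i,j,k$ or $J$.*

Let $\mathcal I\subset\{1,\dots,n\}$ have at least $n/2$ elements. A monomial in the coordinates of $\bar X_A$ is estimated without bias by evaluating its factors at distinct observations in $\mathcal I$ and averaging over all such choices. Applied to $\Psi_{j,k}$, this gives a U-statistic $\hat\Psi_{A,k}$.

For a tuning constant $\Lambda\ge1$, put
$$t_j=\log(K_j/n),\qquad J=\max\{j:st_j\le\Lambda\},\qquad k_j=\Big\lceil\frac{\Lambda-st_j+\max(-t_j,0)}\tau\Big\rceil,$$
and define
$$T_{\mathcal I}(f)=\sum_{j=0}^JK_j^{-1}\sum_{A\in\mathcal A_j}\hat\Psi_{A,k_j}. \tag{3.4}$$
This statistic is linear in $f$. We write $T$ when all observations are used, and $T_{-t}$ when only $\zeta_t$ is omitted.

**Lemma 2** *Assume (A1), let $f$ be admissible, and let $1\le\Lambda\le a\log n$ for a fixed $a$. Then*
$$|ET_{\mathcal I}(f)-E_1f|\le C\Lambda^Ce^{-\Lambda}n^{-s}, \tag{3.5}$$
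$$\mathrm{var}\,T_{\mathcal I}(f)\le n^{-1}\exp\{(\Lambda+C\log2\Lambda)^2/\kappa^2\}. \tag{3.6}$$
*For $\Lambda=1$, we also have $E\{T(f)-T_{-t}(f)\}^2\le Cn^{-2}$.*

## 4 Expected loss

To pass from a fixed parameter to $\hat\theta_n$, we use the dependence of $R_k$ on $k$. The function $\phi_n$ is held fixed as $k$ varies. With this convention, $R_k$ is a polynomial in $1/k$ to any prescribed polynomial accuracy, even for nonparametric weights.

**Lemma 3** *Assume (A1)–(A3). Let $F$ be a non-random smooth function on $\Theta$, each derivative of which, including order zero, is bounded uniformly in $n$ and $P$. For every $\gamma>0$ there is an integer $D$, depending only on $\gamma$ and $\delta$, and a polynomial $\pi_n$ of degree less than $D$, such that*
$$|EF(\hat\theta_k)-\pi_n(1/k)|\le Cn^{-\gamma},\qquad \mathrm{var}\,F(\hat\theta_k)\le Cn^{-1}\qquad(n/4\le k\le n).$$

The coefficients of $\pi_n$ depend on $P$ and may grow with $n$. We never need their values, because extrapolation removes them, as in the generalized jackknife of Schucany et al. (1971).

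## 5 Information criterion

Given $D$, define for $i=1,\dots,D$
$$n_i=\lceil n/4\rceil+(i-1)\Big\lfloor\frac n{4D}\Big\rfloor,\qquad a_i=\prod_{j\ne i}\frac{n^{-1}-n_j^{-1}}{n_i^{-1}-n_j^{-1}}.$$
Take $\mathcal I=\{\lfloor n/2\rfloor+1,\dots,n\}$ and put
$$\mathrm{IC}=2n\sum_{i=1}^Da_i\,T_{\mathcal I}(\ell_\theta)\Big|_{\theta=\hat\theta_{n_i}}. \tag{5.1}$$
Although (5.1) uses fits to subsamples, its target is the expected loss $R_n$ of the fit to all $n$ observations.

**Theorem 1** *Assume (A1)–(A3), let the weight be of the form (2.1), and fix $a>0$. There are constants $V_0$, $C$ and $D$ with the following property. For every $V\in[V_0,\exp(a\log^2n)]$, one can choose $\Lambda$, independently of $P$, so that (5.1) satisfies*
$$\mathrm{var}(\mathrm{IC}/2n)\le\frac Vn,\qquad |E(\mathrm{IC}/2n)-R_n|\le(\log V)^C\,n^{-s}\exp\big(-\kappa\sqrt{\log V}\big)$$
*for all $P\in\mathcal P$. In particular, bias $O(n^{-s})$ is attained with variance $O(n^{-1})$.*

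For a fixed weight, accuracy up to $O(n^{-3/2})$ is available from a single fit, in the familiar form of a fitted loss plus a trace. Take $\Lambda=1$ and define
$$\hat J(\theta)=\sum_{t=1}^n\{T(\nabla\ell_\theta)-T_{-t}(\nabla\ell_\theta)\}\,w(x_t)\nabla\ell_\theta(x_t,y_t)',\qquad \hat H=\nabla^2M_n(\hat\theta_n),$$
$$\mathrm{IC}^\circ=2n\,T(\ell_\theta)\big|_{\theta=\hat\theta_n}+2\,\mathrm{tr}\{\hat J(\hat\theta_n)\hat H^{-1}\}. \tag{5.2}$$
The trace is clipped to $[-\sqrt n,\sqrt n]$, and is set to zero if $\hat H$ is singular.

**Proposition 1** *Assume (A1)–(A3), and let $w$ be a fixed bounded weight. Then*
$$E(\mathrm{IC}^\circ/2n)=R_n+O(n^{-3/2}+n^{-s}),\qquad \mathrm{var}(\mathrm{IC}^\circ/2n)=O(n^{-1}).$$

If $r$ were known, we could use the sample mean of $rf$ in place of $T(f)$. At an interior $\hat\theta_n$, the matrix $\hat J$ would then be $(n-1)^{-1}\sum_t rw\nabla\ell\,\nabla\ell'$, and (5.2) would be the empirical version of (1.1).

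## 6 Optimality of the criterion

A lower bound needs a condition which excludes trivial problems, such as a loss that does not involve $y$.

**(A4)** There is a conditional density $q^0$ such that $(1,1,q^0)$ satisfies (A1)–(A3) for all $n$ with some fixed constants, the minimizer being $\theta^0$. Writing $E^0$ for expectation under this triple, there is a function $g(x,y)$ with $|g|\le1$ and $E^0(g|x)=0$ such that
$$\mu^0_\theta(x)=E^0(\ell_\theta|x),\qquad \mu^g_\theta(x)=E^0(g\ell_\theta|x)$$
are infinitely differentiable on $\mathcal X\times\Theta$, and $|\int\mu^g_{\theta^0}\,dx|$ is bounded away from zero.

Return to the regression example, with a weight and a box $\Theta$ as described there. Let $q^0$ have a smooth mean and an independent normal error $\epsilon$, and take $g=(\cos\epsilon-E\cos\epsilon)/2$. Then $\mu^g_\theta=E(g\epsilon^2)/2\sigma^2\ne0$, so (A4) holds.

Let $\mathcal B_n(V)$ be the infimum of $\sup_{\mathcal P}|E\hat R-R_n|$ over all statistics $\hat R(\zeta_1,\dots,\zeta_n)$ with $\sup_{\mathcal P}\mathrm{var}\,\hat R\le V/n$.

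**Theorem 2** *Assume (A4). For given $q_-,q_+,\alpha,\beta$, let the upper bounds $B,B_\nu,B_{\nu,p}$ defining $\mathcal P$ be sufficiently large and $c_0$ sufficiently small. Then there is $c>0$ such that, for all large $n$ and all $V\ge1$,*
$$\mathcal B_n(V)\ge c\,n^{-s}\exp\big(-\kappa\sqrt{\log V}\big).$$

The same $\kappa$ appears in Theorems 1 and 2. Taking $V$ constant, or solving the two bounds for $V$, gives the following.

**Corollary 1** *Under the assumptions of Theorem 2:*

*(i) For each fixed $V\ge V_0$, $\mathcal B_n(V)$ is of exact order $n^{-s}$.*

*(ii) For each $\gamma>s$, the quantity $V_n=\inf\{V\ge1:\mathcal B_n(V)\le n^{-\gamma}\}$ is finite and satisfies*
$$\log V_n=(1+o(1))\frac{(\gamma-s)^2}{4s\tau}\log^2n .$$

Bias reduction thus leaves the order of the variance unchanged down to $n^{-s}$. Any further power of $n$ requires a variance larger than every power of $n$. Part (ii) therefore marks a limit on useful bias correction.

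## 7 Concluding remarks

We have exchanged knowledge of $r$ for (A1) and the smoothness in (A2), which the criterion (1.1) does not need. Unbounded covariates and unbounded ratios are outside our results. The construction uses $\alpha$, $\beta$ and $q_\pm$, and we have not examined its behaviour in small samples.

The lower bound uses the fact that $q_0$ and $q_1$ are both unknown and may be rough. If either is known or smooth, Theorem 1 still applies, but a better trade-off may be possible. The power of $\log V$ between our two bounds is also left open.

The criterion (5.1) accounts for estimating the weight by (2.1). It does not account for a subsequent choice among weights or models made by minimizing the criterion.

## A Appendix

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. On a box, $\sup|Z|\le C\sum_{|\nu|\le m}\int_\Theta|\partial^\nu Z|$ for smooth $Z$. Hence a smooth random function satisfies
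$$\big\|\sup_\theta|Z(\theta)|\big\|_p\le C\sum_{|\nu|\le m}\sup_\theta\|\partial^\nu Z(\theta)\|_p . \tag{A.1}$$

**Proof of Lemma 1.** Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(q_0)$, and $\Pi_j$ the orthogonal projection onto the piecewise polynomials on $\mathcal A_j$. For $j\ge1$, multiplication gives
$$N'G^{-1}N/\det(G_0)^2=G^{-1}-SG_0^{-1}S'.$$
The $j$th term of the sum in (3.1) is therefore $\langle\Pi_{j+1}r,\Pi_{j+1}\mu\rangle-\langle\Pi_jr,\Pi_j\mu\rangle$. The term $j=0$ is $\langle\Pi_1r,\Pi_1\mu\rangle$. The difference in (3.1) thus equals $\langle r-\Pi_{J+1}r,\mu-\Pi_{J+1}\mu\rangle$. Taylor approximation on each cube and the Cauchy–Schwarz inequality give (3.1).

For $j\ge1$ we have $NGS=0$. On $A$, the function $r$ is a polynomial plus $O(2^{-j\beta})$. Hence $u=K_j\int q_0re_A$ is a vector in the range of $GS$ plus $O(2^{-j\beta})$. The same argument applies to $v$, and so
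$$|Nu|\le C2^{-j\beta},\qquad |Nv|\le C2^{-j\alpha}. \tag{A.2}$$
These bounds are trivial for $j=0$.

The coefficient of $z^i$ in $W(z,G)$ is a constant times the $i$th Chebyshev polynomial of the second kind, evaluated at $Y(G)$. It has degree $i$ in $G$. Its norm is at most $C(i+1)$, because $Y(G)$ is symmetric with spectrum in $[-1,1]$. The generating function of the $\Gamma_i$ consists of products of at most $2d_0+1$ such series. So $\Gamma_i$ is a polynomial of degree at most $i$, and $|\Gamma_i(G)|\le C(i+1)^C$. With (A.2), this proves (3.2). The assertion on the degree follows because $N$ has degree at most $d_0$.

Put $\rho_1=(1+\rho)/2$. For $|z|\le\rho_1$ and $y\in[-1,1]$, we have $|1+z^2-2zy|\ge(1-\rho_1)^2$. The generating function is therefore analytic and bounded for $|z|\le\rho_1$ on a complex neighbourhood of $G$ of fixed radius. Cauchy's estimate gives $|\Gamma_i|\le C\rho_1^{-i}$ there. Thus $\sum_{i\le k}\rho^i\Gamma_i$ and $\Psi_{j,k}$ are bounded, uniformly in $k$, on a polydisc of fixed radius about $\bar X_A$. Another application of Cauchy's estimate gives the second bound in (3.3). In the first derivative, every term retains a factor $Nu$ or $Nv$, so (A.2) gives the first bound. ∎

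**Proof of Lemma 2.** The error (3.1) is at most $Cn^{-s}e^{-\Lambda}$. By (3.2) and the choice of $k_j$, level $j$ adds a bias of at most
$$Cn^{-s}e^{-\Lambda}e^{-\max(-t_j,0)}(k_j+1)^C .$$
The $t_j$ have spacing $d\log2$, only $O(\Lambda)$ of them are non-negative, and $k_j\le C(\Lambda+|t_j|)$. Summation proves (3.5).

Put $D_j=k_j+2d_0+2$. This is $O(\log n)$, and so is less than $n/2$. Expanding each polynomial about $\bar X_A$ gives the Hoeffding (1948) decomposition of level $j$ of (3.4). Its term of order $i\le D_j$ is the U-statistic with degenerate kernel
$$h_{j,i}=\frac1{i!\,K_j}\sum_{A\in\mathcal A_j}\nabla^i\Psi_{j,k_j}(\bar X_A)\big[X_A(\zeta_1)-\bar X_A,\dots,X_A(\zeta_i)-\bar X_A\big].$$
These terms are orthogonal, with variances $v_{j,i}=Eh_{j,i}^2/\binom{|\mathcal I|}i$.

Centring each argument is an orthogonal projection, so we may omit the centring when bounding $Eh_{j,i}^2$. At most two cubes have $X_A(\zeta_1)\ne0$, and $E|X_A|^2\le CK_j$. By (3.3),
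$$Eh_{j,i}^2\le C^iK_j^{i-1},\qquad Eh_{j,1}^2\le C2^{-2j\min(\alpha,\beta)} .$$
Since $\binom{|\mathcal I|}i\ge\{n/(2i)\}^i$, we obtain, with $\eta_j=CD_je^{t_j}$,
$$\sigma_j^2:=\sum_i i\,v_{j,i}\le\frac Cn\Big\{2^{-2j\min(\alpha,\beta)}+D_j\eta_j\max(1,\eta_j)^{D_j}\Big\}.$$

We claim that
$$D_j\log\max(1,\eta_j)\le(\Lambda+C\log2\Lambda)^2/\kappa^2. \tag{A.3}$$
If $t_j\ge0$, then $D_j\le(\Lambda+C-st_j)/\tau\le C\Lambda$. The left side of (A.3) is then at most
$$\frac{(\Lambda+C-st_j)(st_j+s\log C\Lambda)}{s\tau}\le\frac{(\Lambda+C+s\log C\Lambda)^2}{4s\tau},$$
as required. If $t_j<0$, then $\eta_j\le C\Lambda e^{-|t_j|/2}$. So $\eta_j>1$ forces $|t_j|\le C\log2\Lambda$, and the left side is at most $C\Lambda\log2\Lambda$. This also gives (A.3).

Moreover $\sum_j(D_j\eta_j)^{1/2}\le C\sum_jD_je^{t_j/2}\le e^{C\Lambda}$. Hence $(\sum_j\sigma_j)^2$ is bounded by the right side of (3.6) after $C$ is enlarged. Minkowski's inequality proves (3.6).

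Finally, a U-statistic on $n$ observations is the average of its leave-one-out versions. Its mean squared distance from any one of them is therefore the difference of their variances. At level $j$ this is $\sum_iv_{j,i}\,i/(n-i)\le2\sigma_j^2/n$. For $\Lambda=1$ we have $\sum_j\sigma_j\le Cn^{-1/2}$, which gives the last assertion. ∎

**Proof of Lemma 3.** Put $\varepsilon=n^{-\delta/2}$. For $p\ge2$ and fixed $x$, the summands of $\hat\phi_k(x)$ have $p$th moments at most $Cn^{(1-\delta)(p-1)}$. In $\hat\phi_k(x_t)$, observation $t$ itself contributes $O(n^{-\delta})$. Rosenthal's inequality for the other summands, given $x_t$, shows that $\hat\phi_k-E\hat\phi_k$, evaluated at $x_t$, has $L^p$ norm $O(\varepsilon)$.

Consequently, by (A2) and Hölder's inequality, replacing $\hat w_k$ by $w$ changes any derivative of $M_k$ by $O(\varepsilon)$ in $L^p$. What remains is an i.i.d. average. By (A.1),
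$$\big\|\sup_\theta|\partial^\nu(M_k-M)|\big\|_p\le C\varepsilon\quad\text{for each }\nu,p. \tag{A.4}$$
Let $\Delta=\hat\theta_k-\theta^*$. Condition (A3) gives $c_0|\Delta|^2\le|\Delta|\sup|\nabla(M_k-M)|$, and so $\|\Delta\|_p\le C\varepsilon$.

*Polynomial approximation.* Choose an integer $l$ with $\delta(l+1)/4\ge\max(\gamma,1)$. Let $\mathcal G$ be the event that the suprema in (A.4) are at most $\sqrt\varepsilon$ for all $|\nu|\le l+2$. By Markov's inequality, the probability of its complement is smaller than every power of $n^{-1}$. On $\mathcal G$ we have $|\Delta|\le C\sqrt\varepsilon$, so $\hat\theta_k$ is interior and $\nabla M_k(\hat\theta_k)=0$.

Let $H=\nabla^2M(\theta^*)\ge2c_0I$. Let $b(u)$ be the Taylor polynomial of degree $l$ of $\nabla M_k(\theta^*+u)$, and put $\Phi(u)=u-H^{-1}b(u)$. On $\mathcal G$,
$$|\Phi(\Delta)-\Delta|\le C\varepsilon^{(l+1)/2},\qquad |\nabla\Phi(u)|\le C(\sqrt\varepsilon+|u|)\quad(|u|\le1).$$
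Set $u_0=0$ and $u_{i+1}=\Phi(u_i)$. By induction, $|u_i-\Delta|\le C\varepsilon^{(i+1)/2}$ for $i\le l$.

Substitute $u_l$ into the Taylor polynomial of degree $l$ of $F$ at $\theta^*$. The result is $Q(U_k)$, where $U_k=(\partial^\nu M_k(\theta^*))_{|\nu|\le l+1}$. The polynomial $Q$ does not depend on $k$, its coefficients are bounded, and its degree is bounded in terms of $l$. All moments of $U_k$ are bounded, so the complement of $\mathcal G$ is negligible. We obtain
$$\|F(\hat\theta_k)-Q(U_k)\|_2\le Cn^{-\max(\gamma,1)}. \tag{A.5}$$

*Expectation.* In $U_k$, replace $\omega(x,\cdot)$ by its Taylor polynomial of degree $l$ at $E\hat\phi_k(x)$. The resulting $\tilde U_k$ differs from $U_k$ by $O(\varepsilon^{l+1})$ in every $L^p$. Hence $EQ(U_k)=EQ(\tilde U_k)+O(n^{-\gamma})$. For some $D$ depending only on $l$,
$$Q(\tilde U_k)=k^{-D}\sum_{t_1,\dots,t_D\le k}h(\zeta_{t_1},\dots,\zeta_{t_D}),$$
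where $h$ does not depend on $k$ and all terms are integrable. Group the terms by the pattern of coincidences among the indices. A pattern with $i\ge1$ distinct indices occurs $k(k-1)\cdots(k-i+1)$ times. The expectation is therefore a polynomial in $1/k$ of degree less than $D$.

*Variance.* Put $b_t=\max_{|\nu|\le l+1}|\partial^\nu\ell_{\theta^*}(x_t,y_t)|$. Replace $\zeta_1$ by an independent copy, with corresponding value $b_1^\dagger$. This changes $U_k$ by at most
$$\frac Ck\Big\{b_1+b_1^\dagger+\sum_v\frac1k\sum_{t\ge2}b_t|\phi_n(x_t,v)|\Big\},$$
where $v$ runs over the four covariates in $\zeta_1$ and its copy. Given $v$, the variables $b_t|\phi_n(x_t,v)|/k$ are independent, and their first and fourth moments are $O(1/k)$. By Rosenthal's inequality for non-negative variables, their sum has bounded fourth moment. Thus $U_k$ changes by $O(1/n)$ in $L^4$, and $Q(U_k)$ by $O(1/n)$ in $L^2$. The inequality of Efron & Stein (1981) gives $\mathrm{var}\,Q(U_k)\le C/n$. Now use (A.5). ∎

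**Proof of Theorem 1.** Take $D$ from Lemma 3 with $\gamma=s+\kappa\sqrt a$, and let $1\le\Lambda\le\kappa\sqrt a\log n$. The $n_i$ lie in $[n/4,n/2]$ and are separated by a multiple of $n$, so the $a_i$ are bounded. Lagrange's formula gives $\sum_ia_i\pi_n(1/n_i)=\pi_n(1/n)$. By Lemma 3 with $F=\mathrm{loss}_1$,
$$\Big|\sum_ia_iR_{n_i}-R_n\Big|\le Cn^{-\gamma}\le Cn^{-s}e^{-\Lambda}.$$

Condition on the first $\lfloor n/2\rfloor$ observations. Then $\mathrm{IC}/2n=T_{\mathcal I}(f)$, where $f=\sum_ia_i\ell_{\hat\theta_{n_i}}$ is a bounded multiple of an admissible function. By (3.5), the total bias is at most $C\Lambda^Ce^{-\Lambda}n^{-s}$.

The conditional variance is at most a constant times (3.6). The conditional mean is $\sum_ia_iF(\hat\theta_{n_i})$, where now $F(\theta)=ET_{\mathcal I}(\ell_\theta)$. By linearity and (3.5), every derivative of this $F$ is bounded uniformly in $n$, $P$ and $\Lambda$. Lemma 3 shows that the conditional mean has variance $O(1/n)$. Hence $\mathrm{var}(\mathrm{IC}/2n)$ obeys (3.6) with a larger $C$.

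Choose $\Lambda=\kappa\sqrt{\log V}-C_1\log\log V$. For $C_1$ and then $V_0$ large enough, we have $\Lambda\ge1$ and $\Lambda+C\log2\Lambda\le\kappa\sqrt{\log V}$. Both assertions follow. ∎

**Proof of Proposition 1.** Use the notation of the proof of Lemma 3, with $k=n$ and $\delta=1$. Put $F(\theta)=ET(\ell_\theta)$ and $Z(\theta)=T(\ell_\theta)-F(\theta)$. By Lemma 2 and (A.1),
$$\sup_\theta|F-\mathrm{loss}_1|\le Cn^{-s},\qquad \big\|\sup_\theta|\partial^\nu Z|\big\|_2\le Cn^{-1/2}.$$
The variance assertion follows from this, Lemma 3 and the clipping.

Expanding $\nabla M_n(\hat\theta_n)=0$ on $\mathcal G$ and using (A.4) gives $\|\Delta+H^{-1}\nabla M_n(\theta^*)\|_2\le C/n$. Since $EZ(\theta^*)=0$, Taylor's formula yields
$$EZ(\hat\theta_n)=-E\{\nabla Z(\theta^*)'H^{-1}\nabla M_n(\theta^*)\}+O(n^{-3/2}).$$
The vector $w(x_t)\nabla\ell_{\theta^*}(x_t,y_t)$ has mean zero and is independent of $T_{-t}(\nabla\ell_{\theta^*})$. Therefore
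$$EZ(\hat\theta_n)=-n^{-1}E\,\mathrm{tr}\{\hat J(\theta^*)H^{-1}\}+O(n^{-3/2}). \tag{A.6}$$

It remains to compare this trace with the clipped trace in (5.2). Put
$$\Xi^2=n\sum_t\max_{|\nu|\le2}\sup_\theta|(T-T_{-t})(\partial^\nu\ell_\theta)|^2 .$$
Lemma 2 and (A.1) give $E\Xi^2\le C$. Intersect $\mathcal G$ with the event that the sample mean of $\max_{|\nu|\le2}\sup_\theta|\partial^\nu\ell_\theta|^2$ exceeds its expectation by at most one. The complement of this intersection still has probability smaller than every power of $n^{-1}$. It contributes negligibly to both traces, by clipping and Hölder's inequality.

On the intersection, $|\hat H^{-1}|\le C$, and the Cauchy–Schwarz inequality bounds $\hat J$ and its first derivatives by $C\Xi$. The two traces then differ by at most
$$C\Xi(|\Delta|+|\hat H-H|)+C\Xi^2/\sqrt n,$$
where the last term accounts for clipping. This has expectation $O(n^{-1/2})$. Together with (A.6), it proves the assertion on the bias. ∎

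**Proof of Theorem 2.** We construct a path of priors on $\mathcal P$ along which the expected loss changes faster than the mean of any statistic of small variance can follow.

*Step 1: a signed measure.* Put $k_0=\sqrt{s\log V/\tau}$ and $k=\lfloor k_0\rfloor+1$. Since $s\log V/k=\tau k_0^2/k$ lies between $\tau(k-2)$ and $\tau k$,
$$\rho^k\le V^{-s/k}\le\rho^{k-2}. \tag{A.7}$$
For $j=0,\dots,2k-1$, place mass $(-1)^j/(2k)$ at the point $v\in[q_-,q_+]$ where $Y(v)=\cos(\pi j/k)$. This measure has total variation one. Let $C_i$ be the Chebyshev polynomial of the first kind. The integral of $C_i(Y(v))$ is one if $i$ is an odd multiple of $k$, and zero otherwise. Also
$$\frac1v=\frac1{\sqrt{q_+q_-}}\Big\{1+2\sum_{i\ge1}\rho^iC_i(Y(v))\Big\}.$$
Multiply the measure by $v^{-2}$ and normalize it. We obtain a finitely supported signed measure $\Omega$ of total variation one, with
$$\int v^j\,d\Omega=0\quad(2\le j\le k+1),\qquad \vartheta:=\int v\,d\Omega\ge c\rho^k. \tag{A.8}$$
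Let $\varsigma(v)$ be the sign of its mass at $v$.

*Step 2: the priors.* Fix an integer $l\ge2(\alpha+\beta)$ and a small cube $A_0=[0,\varepsilon]^d$. Let $\chi$ equal one on $A_0$. On $\mathcal X\setminus A_0$, let it be the polynomial of degree less than $l$ which makes $\chi$ orthogonal to all polynomials of degree less than $l$. The Gram matrix on $\mathcal X\setminus A_0$ has a non-singular limit as $\varepsilon\to0$, so $\chi=O(\varepsilon^d)$ there.

Let $\psi\ne0$ be smooth, supported in the interior of $A_0$, bounded by one, and orthogonal to the same polynomials. A multiple of an $l$th partial derivative of a bump function will do.

For a small constant $\xi_0$, let $K=h^{-d}$ be the least $d$th power of an integer with $K\ge nV^{1/k}/\xi_0$, and put $\xi=n/K$. Divide $\mathcal X$ into $K$ cubes of side $h$, and let $\chi_i,\psi_i$ be the rescaled copies of $\chi,\psi$ on cube $i$. On that cube, set
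$$q_0=1+(v_i-1)\chi_i,\qquad r=1+h^\beta\sigma_i\psi_i,\qquad q=q^0\{1+h^\alpha\sigma_i\eta_i\varsigma(v_i)\psi_ig\}.$$
The latent variables are independent: $v_i$ has law $|\Omega|$, $\sigma_i$ is a symmetric sign, and $\eta_i$ is a sign with mean $u\in[-1,1]$. Write $\mathbb E_u$ for expectation over both the latent variables and the data.

The functions $q_0$, $q_1=rq_0$ and $q$ are densities, and $q_0,q_1$ give mass $1/K$ to every cube. For small $\varepsilon$ we have $q_-\le q_0\le q_+$. The Hölder and moment bounds in (A1) and (A2) hold by scaling and (A4).

To check (A3), note that $q_0$ and $q_1$ are within $O(\varepsilon^d)+o(1)$ of one in $L^1$. By the bounds on $\phi_n$, the change in $w$ is of the same order in $L^1$. So is the change in $M$ and its first two derivatives, uniformly on $\Theta$. Any new minimizer is therefore within $O(\varepsilon^d)+o(1)$ of $\theta^0$. For small $\varepsilon$, the Hessian stays uniformly positive on a fixed ball about $\theta^0$, and outside that ball $M$ exceeds its minimum by a fixed amount. Thus (A3) holds with a smaller constant, and all these triples belong to $\mathcal P$.

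The vanishing moments of $\chi$ and $\psi$, with $h^l\le K^{-2s}$, give
$$\mathrm{loss}_1(\theta)=F^0(\theta)+K^{-s}\sum_i\eta_i\varsigma(v_i)v_i\,b_i(\theta)+O(K^{-2s}) \tag{A.9}$$
uniformly in $\theta$. Here $F^0(\theta)=\int\mu^0_\theta$ and $b_i(\theta)=\int\psi_i^2\mu^g_\theta=O(1/K)$. Moreover
$$b(\theta):=\sum_ib_i(\theta)=\int\psi^2\int\mu^g_\theta+O(h).$$
By (A4) and the bound on $\Delta$ following (A.4), we can fix $\varepsilon$ so small that $\mathbb E_ub(\hat\theta_n)$ has the same sign for all $u$ and absolute value at least $c$. In Steps 3 and 4, the constants $C$ do not depend on $k$, $V$ or $\xi_0$.

*Step 3: the mean of a statistic changes slowly.* The density of the data relative to $(1,1,q^0)$ is $\prod_i\mathcal L_i$, where $\mathcal L_i$ collects the factors from cube $i$. Let $N_i$ be the number of the $2n$ covariates in that cube. The allocation of covariates to cubes has the same law under every triple, and $\Pr(N_i=j)\le(2\xi)^j$. Given the allocation and the latent variables, the cubes are independent, with relative densities $\mathcal L_i\ge C^{-N_i}$.

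Averaging $\mathcal L_i$ over $\sigma_i$ gives
$$Q_i(v_i)\{\mathcal L_i^{e}+\eta_i\varsigma(v_i)\mathcal L_i^{o}\}.$$
Here $Q_i(v)=\prod\{1+(v-1)\chi_i\}$, the product being over the $N_i$ covariates, and $\mathcal L_i^e,\mathcal L_i^o$ do not involve the latent variables. Each monomial of $\mathcal L_i^o$ has an odd number of factors $h^\alpha\psi_ig$ and an odd number of factors $h^\beta\psi_i$. Thus
$$|\mathcal L_i^e|\le2^{N_i},\qquad |\mathcal L_i^o|\le2^{N_i}K^{-s}.$$
If $\mathcal L_i^o\ne0$, at least two covariates lie where $\chi_i=1$, and then $v^2$ divides $Q_i(v)$.

Let $\bar{\mathcal L}_i$ be the average of $\mathcal L_i$ over all its latent variables. Its derivative in $u$ is
$$\dot{\mathcal L}_i=\mathcal L_i^o\int Q_i\,d\Omega .$$
By (A.8), this vanishes unless $N_i\ge k+2$, and it is always bounded by $C^{N_i}K^{-s}$. Given the allocation, it integrates to zero under $E^0$, since each $\bar{\mathcal L}_i$ is a density.

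Put $\mathcal S=\sum_i\dot{\mathcal L}_i/\mathcal L_i$. Under each fixed triple, its summands are independent and centred given the allocation. For small $\xi_0$, it follows that
$$E\mathcal S=0,\qquad E\mathcal S^2\le K^{1-2s}(C\xi)^{k+2}\le CnK^{-2s}(C\xi)^{k+1}.$$

Let $\hat R$ have variance at most $V/n$ on $\mathcal P$, and put $Z=\hat R-F^0(\hat\theta_n)$. This is a function of the data alone. By Lemma 3, $\mathrm{var}\,Z\le CV/n$ under each triple. The product rule gives
$$\frac d{du}\mathbb E_uZ=\sum_iE^0\Big(Z\dot{\mathcal L}_i\prod_{j\ne i}\bar{\mathcal L}_j\Big)=\mathbb E_u(Z\mathcal S).$$
Apply the Cauchy–Schwarz inequality to $\mathrm{cov}(Z,\mathcal S)$ under each triple, use $\xi\le\xi_0V^{-1/k}$, and integrate over $u$. We obtain
$$|\mathbb E_1Z-\mathbb E_{-1}Z|\le CK^{-s}(C\xi_0)^{(k+1)/2}. \tag{A.10}$$

*Step 4: the expected loss changes faster.* In (A.9), we must allow for the dependence between $\hat\theta_n$ and the latent variables. The average of $\eta_i\varsigma(v_i)v_i\mathcal L_i$ over those of cube $i$ is
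$$u\,\mathcal L_i^e\int vQ_i\,d\Omega+\mathcal L_i^o\int vQ_i\,d|\Omega| .$$
For $N_i=0$, this equals $u\vartheta\bar{\mathcal L}_i$. For $N_i\le k$, (A.8) gives $\int vQ_i\,d\Omega=Q_i(0)\vartheta$. For $N_i\ge1$, the average therefore differs from $u\vartheta\bar{\mathcal L}_i$ by at most
$$C^{N_i}\big(\vartheta+K^{-s}+1\{N_i>k\}\big).$$
Multiply by $b_i(\hat\theta_n)\prod_{j\ne i}\bar{\mathcal L}_j$, integrate, and sum over $i$. With (A.9), this gives
$$\mathbb E_u\{R_n-F^0(\hat\theta_n)\}=K^{-s}\Big[u\vartheta\,\mathbb E_ub(\hat\theta_n)+O\big(\xi\vartheta+K^{-s}+(C\xi)^{k+1}\big)\Big].$$
Compare this at $u=\pm1$ with (A.10). Since $\xi\le\xi_0$,
$$2\sup_{\mathcal P}|E\hat R-R_n|\ge K^{-s}\Big[c\vartheta-C\big\{\xi_0\vartheta+K^{-s}+(C\xi_0)^{(k+1)/2}\big\}\Big].$$

By (A.7) and (A.8), $K^{-s}\le Cn^{-s}\vartheta$. Also $(C\xi_0)^{(k+1)/2}\le(C\xi_0)^{1/2}\rho^k$ as soon as $C\xi_0\le\rho^2$. Fix $\xi_0$ small and then take $n$ large. The bracket is then at least $c\rho^k$, uniformly in $V$. Finally $K^{-s}\ge cn^{-s}V^{-s/k}\ge cn^{-s}\rho^k$, so
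$$\sup_{\mathcal P}|E\hat R-R_n|\ge cn^{-s}\rho^{2k}\ge c\rho^2n^{-s}e^{-2\tau k_0}.$$
Since $2\tau k_0=\kappa\sqrt{\log V}$, the theorem follows. ∎
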